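# Perfect simulation for image restoration with a single coupling

Claude

*Autonomous unpublished manuscript*

*Huber showed that the autonormal distribution on $[0,1]^N$ can be sampled exactly in $O(N\ln N)$ expected time, and that its Gibbs sampler mixes in $O(N\ln N)$ steps in total variation, when the model parameters and the maximum degree are fixed. His proofs use a contraction theorem of A. Gibbs to bring all states close together, and then Metropolis moves to merge them. We show that the second stage is unnecessary. When each pixel is updated by a Poisson race, the Gibbs sampler is monotonic and coalesces by itself. A one-dimensional lemma and one induction give both results, with explicit constants and without citing Gibbs' theorem.*

**Keywords** Coupling from the past, Gibbs sampler, autonormal model, Poisson process

**AMS Subject Classification** 68U20; 60J05.

## 1 Introduction

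A Markov chain with stationary distribution $\pi$ yields approximate samples from $\pi$. Their error is usually measured by the total variation distance $d_{TV}(\mu,\pi)=\sup_A|\mu(A)-\pi(A)|$. If $Z_t$ and $Z'_t$ are coupled copies of the chain and $Z_0'\sim\pi$, then

$$d_{TV}(\mathcal L(Z_t),\pi)\le \mathbb P(Z_t\ne Z'_t). \tag{1}$$

A coupling under which all starting states merge, in a way that can be detected, gives more: it yields exact samples through the coupling from the past (CFTP) protocol of Propp and Wilson [14].

On a continuous space, natural couplings often bring states close without ever merging them. This happens for the autonormal model of image restoration, where A. Gibbs [3] proved that the Gibbs sampler contracts in a Wasserstein metric. Huber [4] followed this contraction with a small Metropolis move and obtained a perfect sampler (his Theorem 4.1). A second argument, using single-site Metropolis moves and a coupon collector estimate, gave a total variation bound (his Theorem 5.1).

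The total variation bound of Jovanovski [5] and the one-shot CFTP of Beskos and Roberts [2] also contract first and merge afterwards. Another route, suggested in [3], is the multigamma coupler of Murdoch and Green [11], which splits each conditional distribution into a common part and a residual. Mitha and Huber [10] developed a monotonic version of it. For Gaussian targets without truncation, Papp and Power [12] study the contraction of a pair of Gibbs samplers under maximal couplings.

Suppose the image has $N$ pixels and maximum degree $\Delta\ge1$, with noise level $\sigma>0$ and interaction strength $\gamma$. Put

$$Q=\sigma^{-2}+\Delta\gamma^2,\qquad \kappa=\sigma^2Q,\qquad K=\max\{1,Q\}. \tag{2}$$

We prove the following for all values of these parameters and all data.

1. The random scan Gibbs sampler has a monotonic coupling under which all states have merged after $t$ steps, except with probability at most $NKe^{-t/(\kappa N)}$.

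2. An exact sample can be drawn in expected time $O(\Delta\kappa N\ln(2NK))$, with an absolute implied constant, in the real-number model described in Section 2. For fixed $\sigma,\gamma,\Delta$ this is $O(N\ln N)$.

3. From any start, the Gibbs sampler is within $\epsilon$ of $\pi$ in total variation after $\lceil\kappa N\ln(NK/\epsilon)\rceil$ steps.

The remarks in Sections 4 and 5 compare these bounds with the explicit ones in [4].

The idea is to let every state choose its new pixel value from one shared random set of candidates, by taking the candidate with the lowest score. Raising the neighboring pixels favors larger candidates, so the update is monotonic. Raising them slightly seldom changes the winner, so the update coalesces.

This way of sampling is known. It is the continuous Gumbel-max trick or exponential race of Maddison, Tarlow and Minka [8, 9], and the Poisson functional representation of Li and El Gamal [7]. The stability of the winner is the subject of the Poisson matching lemma of Li and Anantharam [6]; see also Angel and Spinka [1]. Phan, Flamich, Khisti and Asoodeh [13] use it to couple several Metropolis–Hastings chains. Our contribution is to observe that for the autonormal model this coupling is also monotonic, so that contraction and coalescence follow from the same induction. No auxiliary move, step size, boundary case or coupon collector estimate is needed.

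Section 2 gives the model and Section 3 the form of CFTP that we use. Section 4 proves the first two results, and Section 5 proves the third.

## 2 Image restoration

The pixels $1,\dots,N$ are the vertices of a simple graph with nonempty edge set $E$ and maximum degree $\Delta$. An image is a point of $\Omega=[0,1]^N$. Given data $d\in\mathbb R^N$, the target $\pi$ has density proportional to $e^{-H(x)}$ on $\Omega$, where

$$H(x)=\frac1{2\sigma^2}\sum_i(x(i)-d(i))^2+\frac{\gamma^2}2\sum_{\{i,j\}\in E}(x(i)-x(j))^2 .$$

In [4] the data lie in $\Omega$. Our theorems do not need this.

Let $n_i$ be the degree of pixel $i$, write $j\sim i$ when $\{i,j\}\in E$, and set

$$q_i=\sigma^{-2}+n_i\gamma^2,\qquad a_i(x)=\frac1{q_i}\Big(\sigma^{-2}d(i)+\gamma^2\sum_{j\sim i}x(j)\Big). \tag{3}$$

Given the other pixels, $x(i)$ has density proportional to $\exp(-q_i(u-a_i(x))^2/2)$ for $u\in[0,1]$. A step of the random scan Gibbs sampler picks $i$ uniformly and redraws $x(i)$ from this density. Since $q_i\le Q$,

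$$\frac{n_i\gamma^2}{q_i}=1-\frac{\sigma^{-2}}{q_i}\le\rho,\qquad\text{where }\rho:=1-\frac1\kappa. \tag{4}$$

## 3 Perfect simulation using read-once CFTP

A random map $\phi:\Omega\to\Omega$ *preserves* $\pi$ if $\phi(Z)\sim\pi$ whenever $Z\sim\pi$ is independent of $\phi$. We use Wilson's read-once version of CFTP [16], and include its proof for completeness.

**Lemma 3.1 (Wilson)** *Let $\phi_1,\phi_2,\dots$ be i.i.d. random maps that preserve $\pi$ and are constant with probability $p>0$. Apply them in order to any starting state. The state held just before the second constant map has distribution $\pi$, and the index of that map has mean $2/p$.*

*Proof.* The index is a sum of two geometric variables of mean $1/p$. The distributional claim is clear for $p=1$, so let $p<1$. Let $\nu$ be the law of the value of $\phi_1$ given that it is constant, and let $M$ be the transition kernel of $\phi_1$ given that it is not. Iterating the identity $\pi=p\nu+(1-p)\pi M$ gives

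$$\pi=\sum_{j\ge0}p(1-p)^j\,\nu M^j .$$

This is the law of the output, because exactly $j$ maps lie between the first two constant ones with probability $p(1-p)^j$. ∎

Write $x\preceq y$ if $x(i)\le y(i)$ for all $i$, and call a map *monotonic* if it preserves this order. A monotonic map is constant exactly when it takes the same value at $\mathbf 0=(0,\dots,0)$ and $\mathbf 1=(1,\dots,1)$. It therefore suffices to find a monotonic realization of the Gibbs sampler under which these two states meet quickly.

## 4 Perfect simulation using a Poisson race

Let $\Pi$ be a Poisson process of unit intensity on $[0,1]\times(0,\infty)$. For a positive continuous function $f$ on $[0,1]$, say that the point $(u,s)\in\Pi$ has *location* $u$ and *$f$-score* $s/f(u)$. Only finitely many points score below any given level. The *winner* for $f$ is the point with the lowest score, with ties going to the smallest location. Multiplying $f$ by a positive constant does not change the winner.

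By the mapping theorem for Poisson processes, the pairs (location, score) form a Poisson process of intensity $f(u)\,du\,ds$. Equivalently:

> **(P)** The ordered $f$-scores $S_1<S_2<\cdots$ are the arrival times of a Poisson process of rate $\int f$. The corresponding locations are i.i.d. with density $f/\int f$, independently of the scores.

Fix $q>0$. For $a\in\mathbb R$, let $R_q(a)$ be the location of the winner for $f_a(u)=\exp(-q(u-a)^2/2)$, using the same $\Pi$ for every $a$. By (P), $R_q(a)$ has the normal distribution with mean $a$ and variance $1/q$, conditioned on $[0,1]$.

**Lemma 4.1** *For $a<a'$:*

*(a) $R_q(a)\le R_q(a')$, almost surely for all such pairs at once;*

*(b) $\mathbb E[R_q(a')-R_q(a)]\le a'-a$;*

*(c) $\mathbb P(R_q(a')\ne R_q(a))\le q(a'-a)$.*

*Proof.* Put $\delta=q(a'-a)$. Then $f_{a'}(u)$ is proportional to $e^{\delta u}f_a(u)$. So the winner for $f_{a'}$ is found by multiplying the $f_a$-score of each point $(u,s)$ by $e^{-\delta u}$ and taking the lowest result.

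(a) A point to the left of the old winner had a score at least as large, and it receives a strictly larger factor. It cannot win. (This is the usual argument for monotonicity of a minimizer, as in Topkis [15].)

(b) The variable $R_q(a)-a$ is a centered normal of variance $1/q$ conditioned on $[-a,1-a]$. Moving either endpoint of the conditioning interval to the left can only lower the conditional mean. Hence $\mathbb E[R_q(a')]-a'\le\mathbb E[R_q(a)]-a$.

(c) Let $S_1<S_2$ be the two lowest $f_a$-scores. All the factors lie in $[e^{-\delta},1]$, so the winner is unchanged if $S_1<e^{-\delta}S_2$. By (P), the ratio $S_1/S_2$ is uniform on $[0,1]$. The winner thus changes with probability at most $1-e^{-\delta}\le\delta$. ∎

Now couple the Gibbs sampler across all starting states. At each step draw a uniform pixel $i$ and an independent copy of $\Pi$, and in every state $x$ set

$$x(i)\leftarrow R_{q_i}(a_i(x)). \tag{5}$$

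Each state makes an exact Gibbs step, so this random map preserves $\pi$. It is monotonic by (3) and Lemma 4.1(a). Let $X_t\preceq Y_t$ be the chains started at $\mathbf 0$ and $\mathbf 1$. Every other trajectory lies between them.

**Theorem 4.1** *For every integer $t\ge0$, the probability that $t$ steps of (5) fail to merge all of $\Omega$ is*

$$\mathbb P(X_t\ne Y_t)\le NK\Big(1-\frac1{\kappa N}\Big)^t\le NKe^{-t/(\kappa N)} .$$

*Proof.* Let $D_t=Y_t-X_t$ and $c=1-\frac1{\kappa N}=1-\frac1N+\frac\rho N$. We show by induction that for all $i$,

$$\mathbb E[D_t(i)]\le c^t\qquad\text{and}\qquad\mathbb P(D_t(i)\ne0)\le Kc^t. \tag{6}$$

Both hold at $t=0$. If they hold at time $t$, then (3) and (4) give

$$\mathbb E[a_i(Y_t)-a_i(X_t)]=\frac{\gamma^2}{q_i}\sum_{j\sim i}\mathbb E[D_t(j)]\le\rho c^t .$$

The next step updates pixel $i$ with probability $1/N$, independently of the past. Apply Lemma 4.1(b) and (c) conditionally on $(X_t,Y_t)$, and use $q_i\le K$:

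$$\begin{aligned}
\mathbb E[D_{t+1}(i)]&\le\Big(1-\frac1N\Big)c^t+\frac1N\rho c^t=c^{t+1},\\
\mathbb P(D_{t+1}(i)\ne0)&\le\Big(1-\frac1N\Big)Kc^t+\frac1Nq_i\rho c^t\le Kc^{t+1}.
\end{aligned}$$

This proves (6). Summing its second bound over $i$ proves the theorem. ∎

It remains to carry out (5) with finite work. Lemma 3.1 needs only three trajectories: the lower one, the upper one, and the state being carried to the output. Let $p_1,p_2,p_3$ be their normalized conditional densities at the chosen pixel, and let $g=p_1+p_2+p_3$. Using (P), generate the points of $\Pi$ in order of $g$-score until no later point can win. The stopping rule is that of [8, 9], and the generation of a shared Poisson process is also adapted to the current states in [13].

**RACE** *Input:* $p_1,p_2,p_3$ *Output:* $r_1,r_2,r_3$

1) **Let** $W_1,W_2,W_3\leftarrow\infty$, and **draw** $S$ from the exponential distribution of rate 3
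2) **While** $S<\max_jW_j$ **do**
3) &emsp;**Draw** $U$ from the mixture density $g/3$
4) &emsp;**For** each $j$ with $Sg(U)/p_j(U)<W_j$, **let** $W_j\leftarrow Sg(U)/p_j(U)$ and $r_j\leftarrow U$
5) &emsp;**Add** to $S$ an independent exponential of rate 3

We charge unit cost for uniform variates, real arithmetic, elementary functions, and the normal distribution function and its inverse. The inverse cdf update in [4] likewise relies on the last two.

**Corollary 4.1** *An exact sample from $\pi$ can be drawn using at most $4\lceil\kappa N\ln(2NK)\rceil$ coupled Gibbs steps on average, in expected time $O(\Delta\kappa N\ln(2NK))$. The implied constant is absolute.*

*Proof.* By (P), the points $(U,Sg(U))$ in **RACE** are the first points of a unit intensity Poisson process listed by $g$-score, whatever the inputs are. Since $p_j\le g$, the $p_j$-score of a point is at least its $g$-score. No point left unexamined can win, so the output has exactly the joint law prescribed by (5).

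Let $\tau$ be the largest of the three winning scores. Each of them is exponential with mean 1, so $\mathbb E[\tau]\le3$. The event $\{\tau\le s\}$ depends only on the points with $g$-score at most $s$, so $\tau$ is a stopping time. The loop handles only points with $g$-score at most $\tau$. By Wald's identity it runs at most $3\mathbb E[\tau]\le9$ times on average. Including the evaluation of (3), a step thus has expected cost $O(\Delta)$ from any three states.

Apply Lemma 3.1 with each $\phi_k$ a block of $\lceil\kappa N\ln(2NK)\rceil$ steps. At the start of each block, save the carried state and reset the other two to $\mathbf 0$ and $\mathbf 1$. This and the final comparison cost $O(N)$ per block. Theorem 4.1 gives $p\ge1/2$, so at most four blocks are used on average. ∎

The following remarks serve only to compare with [4]. In them we assume $d\in\Omega$, as Huber does, and write $L=1.5\sigma^{-2}+2.25\Delta\gamma^2$, so that $L\ge1.5Q$.

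**Remark 4.1** Theorem 4.1 of [4] asserts coalescence with probability at least $e^{-2}/4$ after

$$t_H=\lceil\kappa N\ln(2N^2L)\rceil$$

Gibbs steps and one Metropolis move. (The exponent $-1$ in display (15) of [4] is a misprint, as the proof there shows.) If $NL\ge2$, our Theorem 4.1 bounds the failure probability at time $t_H$ by $K/(2NL)\le1/3$. So the same number of Gibbs steps succeeds with probability at least $2/3$, with no further move.

If $NL<2$, then $t_H$ need not be positive, but the problem is trivial because $0\le H\le NL/3<2/3$ on $\Omega$. One Metropolis step with a shared uniform proposal on $\Omega$ and a shared acceptance variable then merges all states with probability at least $e^{-2/3}$. In both cases the constant $e^{-2}/4$ is improved.

**Remark 4.2** The induction also handles Huber's own update when $NL\ge2$, provided its step size is fixed at $\eta=1/(NL)$. (His Lemma 4.1 uses a smaller, state-dependent value.) The first bound in (6) uses only monotonicity and the marginal laws, so it also holds for the inverse cdf coupling.

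Take $t=t_H$. With probability $1/2$, Huber's move draws independent uniforms $V_i$ on $[0,\eta]$ and proposes $y(i)=X_t(i)+V_i$ if $Y_t(i)<1/2$, and $y(i)=Y_t(i)-V_i$ otherwise. Here $y\in\Omega$ because $\eta\le1/2$. If $V_i\ge D_t(i)$ for all $i$, the move declares coalescence with probability $\min\{1,\min_{X_t\preceq x\preceq Y_t}e^{H(x)-H(y)}\}$.

The condition on the $V_i$ fails with probability at most $Nc^t/\eta\le1/2$. When it holds, $|x(i)-y(i)|\le\eta$ for all such $x$ and all $i$. Since $|\partial_iH|\le Q$ on $\Omega$, this gives $|H(x)-H(y)|\le NQ\eta\le2/3$. The overall probability is therefore at least $e^{-2/3}/4$.

**Remark 4.3** Huber's rejection step for large $\sigma$ applies unchanged. If $\sigma^2>N$, sample $x$ from the model with $\sigma^2$ replaced by $N$, and accept it with probability

$$\exp\!\big(-\tfrac12(N^{-1}-\sigma^{-2})(N-\|x-d\|_2^2)\big)\ge e^{-1/2}.$$

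This is proportional to the ratio of the two densities, so accepted samples have law $\pi$. For every $\sigma$ and $\gamma$ the expected time is thus $O(\Delta N(1+N\Delta\gamma^2)\ln(2NK))$. This is the $O(N^2\ln N)$ bound of [4, Remark 4.1] with its dependence on the parameters displayed. Neither argument makes it uniform in $\gamma$.

## 5 Total variation bound

Since (5) is the unmodified Gibbs sampler, its mixing time needs no new argument.

**Theorem 5.1** *Let $Z_t$ be the random scan Gibbs sampler started at any $z_0\in\Omega$. Then*

$$d_{TV}(\mathcal L(Z_t),\pi)\le NKe^{-t/(\kappa N)} .$$

*In particular, the distance is at most $\epsilon\in(0,1)$ once $t\ge\kappa N\ln(NK/\epsilon)$.*

*Proof.* Drive $Z_t$ and a stationary copy $Z'_t$ by (5). Both lie between $X_t$ and $Y_t$, so (1) and Theorem 4.1 give the bound. ∎

**Remark 5.1** This implies Theorem 5.1 of [4], which asserts distance at most $\epsilon$ after $k(t_1+t_2)$ steps, where

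$$k=\lceil1.6\ln\epsilon^{-1}\rceil,\qquad t_1=2N\ln N,\qquad t_2=\kappa N\ln(\Delta N+t_1+160Nt_1^2L).$$

Indeed, $\Delta\ge1$ and $t_1\ge N$, so the argument of the last logarithm is at least $2N+2NQ\ge2NK$. After $kt_2$ steps the distance is therefore already at most $NK(2NK)^{-k}\le2^{-k}\le\epsilon$, because $1.6\ln2>1$.

## 6 Conclusions

The inverse cdf coupling of the autonormal Gibbs sampler responds to a small change in the neighbors by always moving the new value a little. The Poisson race has the same mean displacement and is also monotonic, but it usually does not move the value at all. With this coupling, the induction that proves contraction also proves exact coalescence, and the perfect sampler and the total variation bound both follow.
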